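# Offline Reinforcement Learning from Adaptive Logs: Pseudo-Dimension Suffices Only at Horizon One

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) often relies on logs whose behavior policies were revised in response to earlier episodes. For independent episodes, a policy can be evaluated with polynomially many samples when the data cover it and the value class is Bellman complete with bounded pseudo-dimension. This work determines whether that guarantee survives adaptive logging in general state and action spaces. For contextual bandits it does. We design Filtered-LS, which discards some episodes before running least squares and attains error $\widetilde O(\sqrt{Cd/T})$ from $T$ episodes, where $C$ is the coverage coefficient and $d$ is the pseudo-dimension. It needs no propensities, and coverage is required only on average over the log. From horizon two onward the guarantee fails for every algorithm, even when all behavior policies are recorded. At horizon two, no finite sample size suffices, although $C$ and $d$ are absolute constants. If every behavior policy individually covers the target, $2^{\Omega(H)}$ episodes are still needed at horizon $H$. Both lower bounds also apply to policy learning.

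## 1 Introduction

Offline RL evaluates and selects policies using previously collected episodes. When states and actions are continuous, its basic guarantee rests on three conditions: the data cover the target policy, the value class is closed under Bellman backups, and the class has small pseudo-dimension. Fitted value methods then have polynomial sample complexity (Munos and Szepesvári, 2008; Le et al., 2019).

This theory assumes independent data. In practice, a deployed policy is retrained on the episodes it has generated, so later states and actions depend on earlier reward noise.

**Offline RL from adaptive logs.** Madhow et al. (2023) studied this setting for tabular Markov decision processes (MDPs). They suggested that evaluation from adaptive data is not inherently harder than from independent data, and left larger classes of MDPs open. The usual tools for adaptive data replace the pseudo-dimension by a sequential complexity (Rakhlin et al., 2015), or require an upper bound on the density of the data (Block et al., 2024). Neither follows from the three conditions. Sequential dimensions are infinite even for thresholds, and coverage bounds the density only from below. This leaves the question:

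> *Do coverage, completeness and bounded pseudo-dimension still suffice when the behavior policies are chosen adaptively?*

### 1.1 Our contribution

The answer is yes at horizon one and no from horizon two onward. Table 1 collects the bounds.

- **No loss for contextual bandits.** Filtered-LS recovers the usual rate of least squares on independent data, for every class of bounded pseudo-dimension and every action space (Theorem 1). It does not use the behavior policies. Ordinary least squares can be inconsistent in this setting.

- **Impossibility at horizon two.** For every $T$, there are two-step problems with constant coverage and constant pseudo-dimension on which $T$ episodes do not give constant accuracy (Theorem 2(a)).

- **An exponential gap when every behavior policy is good.** Even if each behavior policy is Markov, recorded, and covers the target with coefficient $O(H)$, evaluation and learning need $2^{\Omega(H)}$ episodes (Theorem 2(b)). Polynomially many suffice on the same MDPs if such policies are fixed in advance.

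| result | horizon | logger | coverage | number of episodes |
|---|---|---|---|---|
| fitted Q-evaluation (Proposition 1) | any | non-adaptive | average | $H^4Cd/\varepsilon^2$ suffice |
| fitted Q-evaluation (Proposition 1) | any | adaptive, $A$ actions | average | $H^5Cd\log A/\varepsilon^2$ suffice |
| Filtered-LS (Theorem 1) | $1$ | adaptive | average | $Cd/\varepsilon^2$ suffice |
| Theorem 2(a) | $2$ | adaptive | average, $C=16$ | no finite bound |
| Theorem 2(b) | $H$ | adaptive | every episode, $C=16H$ | $2^{\Omega(H)}$ needed |

*Table 1: Episodes required for accuracy $\varepsilon$. Upper bounds hide logarithmic factors other than $\log A$. In the lower bounds, $d$ and $\varepsilon$ are absolute constants.*

### 1.2 Related work

**Adaptively collected data.** Zhan et al. (2021), Bibaut et al. (2021), Jin et al. (2022) and Lee and Ma (2024) study bandit logs using recorded propensities. For RL, adaptive data have been treated in tabular MDPs (Madhow et al., 2023) and linear MDPs (Jin et al., 2021). Haußmann et al. (2026) analyze fitted Q-iteration with continuous actions and adaptive fresh batches. Lattimore (2023) shows that adaptivity can cost a dimension-dependent factor in linear regression. Our lower bounds concern whether polynomial sample complexity is possible at all.

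**Lower bounds for offline RL.** Foster et al. (2022) and Jia et al. (2024) prove hardness under coverage and realizability, without completeness. Jajoo (2026) treats history-dependent logging under partial observability. Our MDPs are fully observed and satisfy completeness. From Jia et al. we take the idea of stretching a transition over many steps so that few trajectories traverse it. Encryption appears in lower bounds for adaptive data analysis (Hardt and Ullman, 2014), and our construction resembles revocation in broadcast encryption (Fiat and Naor, 1993).

**Between statistical and online learning.** Classical dimensions control learning when adaptive data have bounded density (Haghtalab et al., 2021; Block et al., 2024). Proposition 1 is a baseline of this kind. Closest to our filter is the work of Goel et al. (2023) on noiseless prediction with abstention, which uses the probability that several random points are shattered. Our filter tracks related probabilities with a potential in the style of Erdős and Selfridge (1973). It never reads a label, which lets us handle noise.

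**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/\mathbb Z$. The symbol $\lesssim$ hides a universal constant. Inequalities between measures hold setwise. Spaces are standard Borel, function classes are measurably parametrized, and we omit routine measurability details.

## 2 Background and problem formulation

### 2.1 Background

**Episodic MDPs.** An MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, initial law $\rho$, kernels $P_h$, and random rewards in $[0,1]$ with means $r_h$. For a Markov policy $\pi$, let $d_h^\pi$ be the law of $(s_h,a_h)$ and let $V^\pi$ be the expected total reward. The optimal value is $V^\star$.

**Bellman operators.** Define
$$(\mathcal B_h^\pi f)(s,a)=r_h(s,a)+\mathbb E\,f(s',a'),\qquad s'\sim P_h(\cdot\mid s,a),\quad a'\sim\pi_{h+1}(\cdot\mid s').$$
The optimality operator $\mathcal B_h^\star$ uses $\sup_{a'}f(s',a')$ instead. The pseudo-dimension of a class $\mathcal F$ is the VC dimension of the sets $\{(x,u):f(x)>u\}$, $f\in\mathcal F$.

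**Assumption 1.** The learner knows classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,H-h+1]$, each of pseudo-dimension at most $d$, where $d\ge1$. They satisfy $r_H\in\mathcal F_H$ and $\mathcal B_h^\pi\mathcal F_{h+1}\subseteq\mathcal F_h$ for $h<H$.

### 2.2 Problem formulation: offline RL from adaptive logs

Before episode $t\in[T]$, a *logger* chooses a Markov policy $\mu_t$ using the earlier episodes and private randomness. The episode is then generated by $\mu_t$. As usual in offline RL, the behavior policies may depend on the MDP. The logger is *non-adaptive* if $\mu_1,\dots,\mu_T$ are fixed in advance.

**Goal.** Evaluation asks for an estimate of $V^\pi$ for a given policy $\pi$. Learning asks for a policy $\widehat\pi$ with small $V^\star-V^{\widehat\pi}$.

**Metric.** We use two notions of coverage. The first is the unclipped form of the average single-policy concentrability of Woo et al. (2024), with the average taken over episodes.

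**Definition 1 (coverage).** A logger covers $\pi$ *on average* with coefficient $C$ if, almost surely,
$$\frac1T\sum_{t=1}^T d_h^{\mu_t}\ge \frac1C\,d_h^\pi\qquad\text{for all }h.$$
It covers $\pi$ *in every episode* if, almost surely, $d_h^{\mu_t}\ge d_h^\pi/C$ for all $t$ and $h$.

## 3 Proposed algorithm and theoretical guarantees

### 3.1 Algorithm description

Let $H=1$ and $\mathcal F=\mathcal F_1$. Write $x_t=(s_t,a_t)$, and let $y_t$ be the observed reward.

Least squares can fail because the logger can arrange the noise into a pattern. Take one state, $\mathcal A=[0,1]$, a uniform target policy, and rewards that are fair coins. Let $\mathcal F$ consist of the constant $1/2$ and all thresholds. In one episode out of five, the logger plays the target policy. In the others, it bisects the interval of thresholds that fit all earlier bisection episodes. Some threshold then has squared loss at most $T/5$, while the truth has loss $T/4$. Least squares therefore returns a function at distance $1/2$ from the truth.

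Filtered-LS removes such patterns by looking only at states and actions. Fix integers $k,J$ and a probability measure $m$ on $\mathcal S\times\mathcal A$. Let $\mathcal G$ be a maximal $1/(2JT)$-separated subset of $\mathcal F$ in $L_1(m)$, and let $g_f\in\mathcal G$ be nearest to $f$. Define
$$D_f=\{x:|f(x)-g_f(x)|>1/T\},\qquad B=\bigcup_{f\in\mathcal F}D_f^{\,k}.\tag{1}$$
Thus $B$ is the set of $k$-tuples on which the net misrepresents a single function. For $0\le j\le k$, let
$$\psi_j(x_1,\dots,x_j)=m^{k-j}\{(x_{j+1},\dots,x_k):(x_1,\dots,x_k)\in B\}.$$
For an index set $I$, put
$$\Phi_j(I)=\sum_{S\subseteq I,\,|S|=j}\psi_j(x_S),\qquad \Delta_j(I,x)=\sum_{S\subseteq I,\,|S|=j-1}\psi_j(x_S,x).$$

**Algorithm 1 (Filtered-LS).**

1. Set $m=\widehat\nu:=\frac1T\sum_t\delta_{s_t}\otimes\pi(\cdot\mid s_t)$ and $I=\emptyset$.
2. For $t=1,\dots,T$, add $t$ to $I$ if $\Delta_j(I,x_t)\le\lambda\Phi_{j-1}(I)$ for every $j\in[k]$.
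3. Choose $\widehat f\in\mathcal F$ minimizing $\sum_{t\in I}(f(x_t)-y_t)^2$ to within $1$.
4. Return $\widehat f$ and $\widehat V=\int\widehat f\,d\widehat\nu$.

### 3.2 Choices of key parameters

For failure probability $\delta\in(0,1)$, take
$$k=8d,\qquad \lambda=5kT^3/\delta,\qquad J=\lceil(2kT\lambda)^2\rceil.\tag{2}$$
The threshold $\lambda$ is large enough that the episodes supplying coverage are all retained. The resolution $J$ is fine enough that no retained $k$-tuple belongs to $B$. Both enter the error only through logarithms.

### 3.3 Theoretical guarantees

**Theorem 1.** Let $H=1$, suppose Assumption 1 holds, and suppose the logger covers $\pi$ on average with coefficient $C$. With probability at least $1-\delta$, Filtered-LS satisfies
$$\|\widehat f-r_1\|_{L_2(d_1^\pi)}+|\widehat V-V^\pi|\lesssim\sqrt{\frac{Cd\log(2dT/\delta)}{T}}.$$

**Theorem 2.** Suppose that either

- (a) $H=2$ and $T\ge4$, or
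- (b) $H\ge3$ and $T\le2^{H/2}/100$.

There are classes $\mathcal F_h$, deterministic policies $\pi,\pi'$, and a family of MDP–logger pairs with a fixed initial state, such that every pair has the following properties.

1. Assumption 1 holds with $d=127$, both for $\mathcal B_h^\pi$ and for $\mathcal B_h^\star$.
2. One of $\pi,\pi'$ is optimal.
3. The logger covers both policies. In case (a), it does so on average with $C=16$. In case (b), it does so in every episode with $C=16H$.

For any procedure that observes the $T$ episodes and the entire policies $\mu_1,\dots,\mu_T$,
$$\sup\mathbb P\Big(|\widehat V-V^\pi|\ge\tfrac1{12}\Big)\ge0.45,\qquad \sup\mathbb P\Big(V^\star-V^{\widehat\pi}\ge\tfrac1{24}\Big)\ge0.45,$$
where the suprema are over the family.

To attribute this hardness to adaptivity, we record a baseline. Fitted Q-evaluation (FQE) sets $\widehat f_{H+1}=0$. For $h=H,\dots,1$, it fits $\widehat f_h\in\mathcal F_h$ by least squares, to within $1$, to the observed reward plus $\widehat f_{h+1}(s_{h+1},\pi_{h+1}(s_{h+1}))$.

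**Proposition 1.** Suppose Assumption 1 holds, $\pi$ is deterministic, the initial state $s_1$ is fixed, and the logger covers $\pi$ on average with coefficient $C$. With probability at least $1-\delta$, FQE satisfies
$$|\widehat f_1(s_1,\pi_1(s_1))-V^\pi|\lesssim H^2\sqrt{\frac{Cd\log(2\Lambda HdT/\delta)}{T}}.$$
Here $\Lambda=3HT$ for a non-adaptive logger, and $\Lambda=HA^H$ for any logger when there are $A<\infty$ actions.

**Adaptivity is the source of hardness.** On the MDPs of Theorem 2, any non-adaptive logger with the same coverage permits evaluation from $\mathrm{poly}(H)$ episodes. Evaluating $\pi$ also reveals which of $\pi,\pi'$ is optimal.

**The exponential in case (b) has nearly the right order.** Suppose $\pi$ is deterministic and covered in every episode. The states where $\mu_t$ gives the target action probability below $\alpha$ have $d_h^\pi$-mass at most $C\alpha$. Use importance sampling, and give weight zero to episodes that meet such a state. The bias is at most $CH^2\alpha$ and each term is at most $H\alpha^{-H}$. With $\alpha=\varepsilon/(2CH^2)$, Azuma's inequality shows that $(2CH/\varepsilon)^{O(H)}$ episodes suffice.

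## 4 Analysis

This section states four lemmas and derives the theorems from them. The lemmas and Proposition 1 are proved in Appendix B.

### 4.1 Basic facts

**Accuracy of the net.** Let $\mathcal F$ be $[0,1]$-valued with pseudo-dimension at most $d$. Call the net *accurate* on $I\subseteq[T]$ if
$$\sum_{t\in I}|f(x_t)-g_f(x_t)|\le k\qquad\text{for all }f\in\mathcal F.$$
By (1), this holds whenever no $k$ distinct indices of $I$ form a tuple in $B$.

When $(x_t,\mathbb 1\{t\in I\})$ is adapted to a filtration $(\mathcal H_t)$, write
$$q_t(\cdot)=\mathbb P(t\in I,\ x_t\in\cdot\mid\mathcal H_{t-1}).$$

**Lemma 1 (rare tuples).** Let $k=8d$ and $J\ge\max\{240T,k\}$. For every fixed $m$,
$$|\mathcal G|\le J^{4d},\qquad m^k(B)\le(k/\sqrt J)^k.$$
If $q_t\le\Lambda m$ for all $t$, the net is accurate on $I$ with probability at least $1-(T\Lambda k/\sqrt J)^k$.

**Lemma 2 (filter).** Under (2), for every input sequence, the net is accurate on the set $I$ produced by Algorithm 1. At each time, the points that would be rejected have $m$-measure at most $k/\lambda$.

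**Lemma 3 (least squares).** Let $\mathcal G$ and a $[0,1]$-valued function $f^\circ$ be $\mathcal H_0$-measurable. Put $\zeta=\log(|\mathcal G|/\delta)$ and $Q(f)=\sum_{t\in I}(f-f^\circ)^2(x_t)$. For each statement below, outside an event of probability $\delta$, accuracy of the net on $I$ implies the statement for all $f\in\mathcal F$.

(a) Suppose $y_t\in[0,1]$ is adapted and has mean $f^\circ(x_t)$ given $\mathcal H_{t-1}$, $x_t$ and $\mathbb 1\{t\in I\}$. With $\mathcal L(f)=\sum_{t\in I}(f(x_t)-y_t)^2$,
$$Q(f)\le2[\mathcal L(f)-\mathcal L(f^\circ)]+6k+2\zeta.$$

(b) $\displaystyle\sum_t\int(g_f-f^\circ)^2\,dq_t\le2Q(f)+4k+2\zeta$.

**A class that can hide its members.** The lower bound uses a set of exceptional states. A state will look ordinary when it arrives, and later states will certify whether it was exceptional. The certificates keep the VC dimension small. Their delay lets a logger fabricate them after seeing the rewards.

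Let $N=100T^2$. Let $W$ be the set of words of length less than $T$ over the alphabet $[N]\cup\{*\}$, and put $M=|W|+N$. A *token* is an element $z=(i,u)$ of $\mathcal Z=[M]\times\mathbb T^M$. We call $i$ its identifier and $u$ its row.

Fix a Borel injection $\langle\cdot\rangle$ from finite lists of tokens into $\mathbb T$. For $z=(i,u)$ and $z'=(i',u')$, let $\mathrm{dec}(z,z')$ be the set of tokens in the list with code $u(i')+u'(i)$. It is empty if there is no such list.

Let $\mathcal E$ consist of the finite sets $E\subset\mathcal Z$ such that:

- $\mathrm{dec}(z,z')\subseteq E$ for all distinct $z,z'\in E$;
- any four elements of $E$ include distinct $z,z',z''$ with $z''\in\mathrm{dec}(z,z')$.

The VC dimension of $\mathcal E$ is at most three. Indeed, four shattered tokens would lie in one member of $\mathcal E$ and hence contain such a triple. No member contains $z,z'$ while omitting $z''$.

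A *record* is a finite list $R=((z_1,b_1),\dots,(z_n,b_n))$ of tokens $z_s=(i_s,u_s)$ and bits. Put
$$c_s=\begin{cases}\langle(z_j:j<s,\ b_j=1)\rangle,&b_s=1,\\ \langle\emptyset\rangle,&b_s=0.\end{cases}\tag{3}$$
If the identifiers are distinct and $n<M$, define a law $\mathsf K(\cdot\mid R)$ on tokens as follows. Draw an unused identifier $i$ uniformly. Set $u(i_s)=c_s-u_s(i)$ for $s\le n$, and draw all other entries of $u$ independently and uniformly. For other records, let $\mathsf K(\cdot\mid R)$ be uniform on $\mathcal Z$. All these laws are atomless.

**Lemma 4 (planting).** There are a fixed class $\mathcal X$ of subsets of $W$ with VC dimension at most three, random tokens $(z_\eta)_{\eta\in W}$, and random atomless laws $\nu_1,\dots,\nu_N$ on $\mathcal Z$, with these properties.

1. Each $\nu_j$ is supported on one identifier. These identifiers and those of the $z_\eta$ are all distinct.
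2. The set $E=\{z_\eta:\eta\in W\}$ belongs to $\mathcal E$. For every $E'\in\mathcal E$, we have $\{\eta:z_\eta\in E'\}\in\mathcal X$.
3. Fix a word $\omega$ of length at most $T$ in which no element of $[N]$ repeats, and put $b_t=\mathbb 1\{\omega_t=*\}$. Let $Z_t=z_{\omega_{<t}}$ if $b_t=1$, and otherwise draw $Z_t\sim\nu_{\omega_t}$. Averaged over the construction, the law of $Z_t$ given $Z_1,\dots,Z_{t-1}$ is $\mathsf K(\cdot\mid(Z_s,b_s)_{s<t})$.

The important feature is that the law in property 3 does not depend on $b_t$.

### 4.2 Proof of Theorem 1

Write $\nu=d_1^\p i$ with $d_1^\pi=\rho\otimes\pi$. Each of the five events used below fails with probability at most $\delta/5$.

**Step 1: error on the retained episodes.** Condition on $s_1,\dots,s_T$. Future states are independent of the past, so this does not change the conditional laws of actions and rewards. The net is now fixed, and the decision to retain $t$ does not use $y_t$. Lemmas 2 and 3(a), with $f^\circ=r_1$, give
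$$\sum_{t\in I}(\widehat f-r_1)^2(x_t)\lesssim d\log J.\tag{4}$$

**Step 2: the covering episodes are retained.** Let $\varphi_t(s,\cdot)$ be the density of the absolutely continuous part of $\mu_t(\cdot\mid s)$ with respect to $\pi(\cdot\mid s)$. Put $\bar\varphi_t=\min\{\varphi_t,T\}$. Coverage gives $\sum_t\varphi_t\ge T/C$ almost everywhere under $\nu$. Since $C\ge1$,
$$\sum_t\bar\varphi_t\ge T/C\qquad\nu\text{-almost everywhere}.\tag{5}$$

We have $\bar\varphi_t\pi\le\mu_t$. For the analysis, we can therefore mark episodes at random so that, given the past and $s_t$,
$$\mathbb P(t\text{ is marked},\ a_t\in da)=\bar\varphi_t(s_t,a)\,\pi(da\mid s_t).$$
Let $I'$ be the set of marked episodes.

Condition again on all states. Since $\delta_{s_t}\otimes\pi(\cdot\mid s_t)\le T\widehat\nu$, Lemma 2 shows that episode $t$ is both marked and rejected with probability at most $T^2k/\lambda$. Hence $I'\subseteq I$ except with probability $T^3k/\lambda=\delta/5$.

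**Step 3: error under the target.** Return to the natural filtration, augmented by the marks. Form a second net with $m=\nu$, and let $g$ be its representative of $\widehat f$. For the set $I'$ we have $q_t=\bar\varphi_t\nu\le T\nu$. By Lemma 1 and (2), this net is accurate on $I'$ except with probability $\delta/5$.

Lemma 3(b), together with (4), (5) and $I'\subseteq I$, yields
$$\frac TC\,\|g-r_1\|_{L_2(\nu)}^2\lesssim d\log J.$$
Since $\|\widehat f-g\|_{L_1(\nu)}\le1/(2JT)$, the same bound holds for $\widehat f$.

**Step 4: the value estimate.** We have
$$|\widehat V-V^\pi|\le\|\widehat f-r_1\|_{L_2(\nu)}+\sup_{f\in\mathcal F}\Big|\int f\,d(\widehat\nu-\nu)\Big|.$$
By Appendix A, the supremum is $O(\sqrt{(d+\log(5/\delta))/T})$. Finally, $\log J\lesssim\log(2dT/\delta)$. ∎

### 4.3 Proof of Theorem 2

We construct a distribution over MDP–logger pairs for each $\theta\in\{0,1\}$. The logger maintains two streams of tokens. Stream $\theta$ mixes target states with exceptional states. The other stream has no exceptional states, but imitates how it would look if $\theta$ were reversed.

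**Step 1: the MDPs.** In case (a), let $\ell=1$. In case (b), let $L=\lfloor(H-1)/2\rfloor$ and $\ell=L+1$.

The states are a lobby $\circ$, an absorbing state $\bot$, the tokens, and the elements of $\mathbb T^2$, called *envelopes*. The initial state is $\circ$.

The actions are $\mathsf{go}$, $\mathsf{idle}$, $\mathsf{safe}$, and *requests* $(p,t,w,\eta,R)$. In a request, $p\in\{0,1\}$, $t\in[T]$, $w$ is a binary string, $\eta\in W$, and $R$ is a record. A request made at step $h$ is *direct* if $h\ge\ell$ and *sealed* otherwise.

Draw the objects of Lemma 4 and put $\nu=\frac1N\sum_j\nu_j$. Independently, draw $\kappa\in\{0,1\}^T$ and $(\alpha_t,\beta_t)\in\mathbb T^2$, $t\in[T]$, uniformly. The $\alpha_t$ are almost surely distinct. Fix a Borel injection $R\mapsto[R]$ from records into $\mathbb T$.

The transitions at step $h<H$ are as follows. All unlisted pairs lead to $\bot$.

| state | action | next state |
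|---|---|---|
| $\circ$ | $\mathsf{idle}$ | $\circ$ |
| $\circ$ | $\mathsf{go}$, $h=1$ | a draw from $\nu$ if $\ell=1$; otherwise a uniform envelope |
| $\circ$ | sealed request, $p=\theta$ | a uniform envelope |
| $\circ$ | sealed request, $p\ne\theta$ | the envelope $(\alpha_t,\beta_t+[R])$ |
| $\circ$ | direct request, $p=\theta$ | $z_\eta$ if $w$ is a prefix of $\kappa$; otherwise a draw from $\nu$ |
| $\circ$ | direct request, $p\ne\theta$ | a draw from $\mathsf K(\cdot\mid R)$ |
| envelope $e$ | $\mathsf{go}$, $h<\ell$ | $e$ |
| envelope $e$ | $\mathsf{go}$, $h\ge\ell$ | a draw from $\mathsf K(\cdot\mid R)$ if $e=(\alpha_t,\beta_t+[R])$ for some $t,R$; otherwise a draw from $\nu$ |
| token $z$ | $\mathsf{go}$ | $z$ |

At step 1 in the lobby, $\mathsf{go}$ pays $1/2$ and $\mathsf{safe}$ pays $3/4$. At step $H$, playing $\mathsf{go}$ at a token $z$ pays $y/2$, where
$$y=1-\theta\quad\text{if }z\in E,\qquad y\sim\mathrm{Bernoulli}\big(\tfrac{1+\theta}3\big)\quad\text{otherwise}.\tag{6}$$
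All other rewards are zero.

Let $\pi$ always play $\mathsf{go}$. Let $\pi'$ play $\mathsf{safe}$ first and $\mathsf{go}$ afterwards. Under $\pi$, the state is a uniform envelope at steps $2,\dots,\ell$ and has law $\nu$ thereafter. Thus
$$V^\pi=\tfrac23+\tfrac\theta6,\qquad V^{\pi'}=\tfrac34.\tag{7}$$
No policy starting with $\mathsf{go}$ beats $\pi$, and a first action other than $\mathsf{go}$ or $\mathsf{safe}$ yields at most $1/2$. Hence $\pi'$ is optimal when $\theta=0$ and $\pi$ is optimal when $\theta=1$. Any wrong first action loses at least $1/12$.

**Step 2: the function classes.** Partition $\mathcal S\times\mathcal A$ into nine fixed cells:

- one for $\bot$;
- two for envelopes and two for tokens, according to whether the action is $\mathsf{go}$;
- four for the lobby, corresponding to $\mathsf{go}$, $\mathsf{idle}$, $\mathsf{safe}$ and requests.

Split the token–$\mathsf{go}$ cell by a set $E'\in\mathcal E$. Split the request cell by a set
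$$\{p=p',\ w\text{ is a prefix of }\kappa',\ \eta\in X\},\tag{8}$$
where $p'\in\{0,1\}$, $\kappa'\in\{0,1\}^T$ and $X\in\mathcal X$. Let $\mathcal F_h$ contain all $[0,H-h+1]$-valued functions that are constant on the eleven cells of some such partition. These classes do not depend on the sampled MDP.

The sets of prefixes of a string form a class of VC dimension one. By Sauer's lemma, there are at most $2(n+1)^7$ partitions of any $n$ points. Each cell value produces at most $n+1$ patterns against given thresholds. There are therefore at most $2(n+1)^{18}$ patterns, which is less than $2^n$ for $n=128$. The pseudo-dimension is at most $127$.

For completeness, take $f\in\mathcal F_{h+1}$ with splitting set $E'$. Let $v(s)$ be either $f(s,\mathsf{go})$ or $\max_af(s,a)$. This function is constant on the envelopes, on $E'$, and on $\mathcal Z\setminus E'$. The laws $\nu$ and $\mathsf K(\cdot\mid R)$ are atomless, so they give $E'$ probability zero.

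It follows that $r_h+P_hv$ is constant on each fixed cell, with two possible exceptions. The token–$\mathsf{go}$ cell is split by $E'$. For $h\ge\ell$, the request cell is split by (8) with $p'=\theta$, $\kappa'=\kappa$ and $X=\{\eta:z_\eta\in E'\}$. Lemma 4 gives $X\in\mathcal X$, so $r_h+P_hv\in\mathcal F_h$. Also $r_H\in\mathcal F_H$, because $E\in\mathcal E$.

**Step 3: the loggers.** For each stream $p$, the logger stores a string $w^p$, a word $\eta^p$ and a record $R^p$, all initially empty. To *call stream $p$* in episode $t$, it plays the request
$$(p,\ t,\ w^pc,\ \eta^p,\ R^p).$$
Here $c$ is a fair bit, drawn as part of the randomized policy $\mu_t$.

If the call leads to a token $z$, the logger chooses a symbol $\sigma\in[N]\cup\{*\}$ after the episode. Write $b=\mathbb 1\{\sigma=*\}$.

- If $p=\theta$, it sets $\sigma=*$ when $z\in E$, and $\sigma=j$ when $z$ has the identifier of $\nu_j$.
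- If $p\ne\theta$, it first chooses $b$ as below, and then takes $\sigma$ uniformly from $[N]$ if $b=0$.
  - After a sealed request, $b=0$.
  - After a direct request with no observation of $y$, the bit $b$ is fair.
  - After a direct request with observed $y$, it sets $b=1$ with probability $\frac34\mathbb 1\{y=1-p\}$.

It appends $\sigma$ to $\eta^p$ and $(z,b)$ to $R^p$. After a direct request, it also appends $c$ to $w^p$ if $b=1$, and $1-c$ if $b=0$.

By induction, $w^\theta$ is always a prefix of $\kappa$. A direct call to stream $\theta$ therefore draws from $\nu$ for exactly one of the two values of $c$.

*Case (a).* Let $n=\lfloor T/4\rfloor\ge T/7$. The logger proceeds in four phases.

1. For $n$ episodes, it plays $\mathsf{go}$ and then $\mathsf{idle}$. It appends each token, with bit zero and its index in $[N]$, to the records and words of both streams.
2. For $n$ episodes, it calls stream 0 and then plays $\mathsf{go}$.
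3. For $n$ episodes, it calls stream 1 and then plays $\mathsf{go}$.
4. In the remaining episodes, it plays $\pi'$.

The summed occupancies dominate $n\,d_1^\pi$, $\frac n2\,d_2^\pi$ and $n\,d_h^{\pi'}$. Average coverage holds with $C=14\le16$.

*Case (b).* In each episode, the logger follows one of $H+1$ equally likely plans. It plays $\mathsf{go}$ first, or plays $\mathsf{safe}$ first, or idles until a step $h\in[H-1]$ and then calls a uniformly random stream. At envelopes and tokens, it plays $\mathsf{go}$ or $\mathsf{idle}$ with equal probability. At $\bot$, it plays $\mathsf{go}$.

This is a Markov policy, since the plans can be implemented by conditional exit probabilities from the lobby. Calls to stream $\theta$ at step $h$ give
$$d_{h+1}^{\mu_t}\ge\frac1{H+1}\cdot\frac12\cdot\frac12\cdot\frac12\,d_{h+1}^\pi.$$
The three halves account for the stream, the bit $c$, and the next action. The first two plans cover $d_1^\pi$ and all $d_h^{\pi'}$. Coverage holds in every episode with $C=8(H+1)\le16H$.

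**Step 4: a common law for the data.** Give the learner the episodes and all successive values of $(w^p,\eta^p,R^p)$. These determine the behavior policies.

In case (b), erase two kinds of observations from the learner's copy: tokens in episodes that begin with $\mathsf{go}$, and values of $y$ in episodes that pass through an envelope. Either observation requires at least $L$ consecutive fair choices of $\mathsf{go}$. The probability that anything is erased is at most $T2^{-L}\le1/50$.

Define an *ideal process* with the same plans, action coins, update rules and erasures, but the following sampling rules.

- Newly generated envelopes are independent and uniform.
- A token in stream $p$ is drawn from $\mathsf K(\cdot\mid R^p)$.
- Its bit $b$ is zero after a sealed request, and is an independent fair bit after a direct request.
- If $b=0$, its symbol is uniform on $[N]$.
- If $y$ is observed, it equals $1-p$ when $b=1$ and is $\mathrm{Bernoulli}((1+p)/3)$ when $b=0$.

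In case (a), the shared initial tokens are drawn successively from $\mathsf K$, with zero bits and uniform symbols. The ideal process does not depend on $\theta$. We compare it with the actual process, averaged over the sampled MDP.

*Envelopes.* The pair $(\alpha_t,\beta_t)$ is uniform and almost surely affects only episode $t$. The envelope $(\alpha_t,\beta_t+[R])$ is therefore uniform and independent of the past. If it is opened, its token is an independent draw from $\mathsf K(\cdot\mid R)$.

*The stream $p=1-\theta$.* Its new tokens are drawn from $\mathsf K$ and almost surely avoid $E$. By (6), $\mathbb P(y=1-p)=2/3$. After a direct request with observed $y$, the logger's rule gives
$$\mathbb P(b=1,\,y=1-p)=\tfrac12,\qquad \mathbb P(b=0,\,y=1-p)=\tfrac16,\qquad \mathbb P(b=0,\,y=p)=\tfrac13.$$
This is the ideal law. The remaining cases agree by definition.

*The stream $p=\theta$.* Condition on all plans and action coins. At its $j$th direct call, $b=\mathbb 1\{c=\kappa_j\}$, so these bits are independent and fair. Each draw from $\nu$ has an independent uniform index. Thus the final word of this stream has the ideal law and is independent of the objects in Lemma 4.

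Given a word with no repeated index, property 3 of that lemma shows that the tokens have the ideal law. This includes the shared initial tokens in case (a). Given the bits, the rewards have the ideal law by (6).

Given the plans, coins and any shared initial data, the two streams use independent randomness. The erased data and the ideal process therefore have the same law on the event that stream $\theta$ repeats no index. A repetition has probability at most $T^2/(2N)=1/200$ in both processes. If $\mathbb P_\theta$ is the law of the unerased data, then
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2\Big(\frac1{50}+\frac1{200}\Big)=\frac1{20}.$$

**Step 5: reduction to testing.** Every test of $\theta$ now errs with probability at least $0.475$ for one value of $\theta$. By (7), an estimate with error below $1/12$ determines $\theta$.

For learning, let $q$ be the probability that $\widehat\pi$ begins with $\mathsf{safe}$. Its loss is at least $(1-q)/12$ when $\theta=0$ and at least $q/12$ when $\theta=1$. A loss below $1/24$ therefore also determines $\theta$.

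These error probabilities are averages over MDP–logger pairs, so the stated bounds on the suprema follow. ∎

## 5 Discussions

Coverage, completeness and pseudo-dimension give the usual guarantee for adaptive bandit logs, provided the log is filtered first. For longer horizons they give no polynomial guarantee, whichever algorithm is used. At horizon one, the learner has target states that the logger could not anticipate. At later steps, even its information about the target states comes through the logger. Several questions remain.

- *Structured classes.* Our hard class is artificial and uses a continuum of actions. Proposition 1 shows that very large action sets are necessary for such a gap. Characterizing the classes that remain learnable is open.

- *Known logging algorithms.* Theorem 2 reveals every behavior policy to the learner, but the rule that chooses them depends on the MDP. We do not settle the case of a known rule that has no prior information about the MDP.

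- *Computation.* Filtered-LS evaluates probabilities of $O(d)$-tuples and is not efficient in general. Efficient filters for specific classes would be useful.

## A Technical lemmas

We use three standard results. In the last two, $\mathcal F$ is $[0,1]$-valued with pseudo-dimension at most $d$.

**Sauer's lemma.** A class of VC dimension at most $d$ has at most $(n+1)^d$ traces on $n$ points.

**Packing bound (Haussler, 1995).** For any probability measure $m$ and $\epsilon\in(0,1]$, an $\epsilon$-separated subset of $\mathcal F$ in $L_1(m)$ has at most $e(d+1)(2e/\epsilon)^d$ elements.

**Uniform convergence (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).** If $\nu_T$ is the empirical measure of $T$ independent draws from $\nu$, then
$$\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\nu_T-\nu)\Big|\lesssim\sqrt{d/T}.$$

The measure $\widehat\nu$ of Algorithm 1 is the conditional expectation of such a $\nu_T$ given the states. By Jensen's inequality, it satisfies the same bound. Changing one state changes the supremum by at most $1/T$, so McDiarmid's inequality gives the bound used in Section 4.2.

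## B Proofs for main results

### B.1 Proof of Lemma 1

The packing bound gives $|\mathcal G|\le(8e^2JT)^d\le J^{4d}$. Markov's inequality gives $m(D_f)\le1/(2J)$.

For fixed $g$, the classes $\{f>g+1/T\}$ and $\{f<g-1/T\}$ each have VC dimension at most $d$. The sets $D_f$ therefore have at most $n_0=|\mathcal G|(J+1)^{2d}$ traces on $J$ points, and
$$2n_0\le(32e^2TJ^3)^d\le J^{4d}.$$

Draw $J$ independent points from $m$. Suppose the first $k$ form a tuple in $B$, and choose a set $D_f$ containing them. With conditional probability at least $1/2$, it contains none of the others. In that case $[k]$ is a trace, viewed as a set of indices.

By exchangeability, every $k$-subset of $[J]$ is equally likely to be a trace. Hence
$$m^k(B)\le\frac{2n_0}{\binom Jk}\le J^{4d}(k/J)^k=(k/\sqrt J)^k.$$

Finally, suppose $q_t\le\Lambda m$ and fix $t_1<\dots<t_k$. By iterated conditioning, the probability that these indices all belong to $I$ and form a tuple in $B$ is at most $\Lambda^km^k(B)$. A union bound over at most $T^k$ choices finishes the proof. ∎

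### B.2 Proof of Lemma 2

Fubini's theorem gives $\int\Delta_j(I,x)\,m(dx)=\Phi_{j-1}(I)$. By Markov's inequality, the $j$th test rejects a set of measure at most $1/\lambda$. This also holds when $\Phi_{j-1}(I)=0$, since then $\Delta_j(I,\cdot)=0$ almost everywhere. Summing over $j$ proves the second claim.

Each $\Phi_j$ is nondecreasing as $I$ grows. Retaining $t$ increases it by $\Delta_j(I,x_t)\le\lambda\Phi_{j-1}(I)$. For the final set $I$, it follows that $\Phi_j(I)\le T\lambda\Phi_{j-1}(I)$. Since $\Phi_0=m^k(B)$, Lemma 1 and (2) give
$$\Phi_k(I)\le(T\lambda k/\sqrt J)^k<1.$$
But $\Phi_k(I)$ counts the retained $k$-subsets that form a tuple in $B$. There are none, so the net is accurate. ∎

### B.3 Proof of Lemma 3

**Proof of (a).** Fix $g\in\mathcal G$. Put $e_t=\mathbb 1\{t\in I\}(g-f^\circ)(x_t)$ and $\xi_t=y_t-f^\circ(x_t)$. By Hoeffding's lemma,
$$\exp\Big(\sum_{s\le t}\big(2\xi_se_s-e_s^2/2\big)\Big)$$
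is a supermartingale. With probability at least $1-\delta$, its final exponent is at most $\zeta$ for every $g\in\mathcal G$.

The map $e\mapsto2\xi_te-e^2/2$ is $3$-Lipschitz on $[-1,1]$. If the net is accurate, replacing $g_f$ by $f$ increases the exponent by at most $3k$. The resulting exponent equals
$$Q(f)/2-[\mathcal L(f)-\mathcal L(f^\circ)].$$
Rearranging proves (a).

**Proof of (b).** For $u\in[0,1]$, we have $e^{-u}\le1-u/2$. Consequently,
$$\exp\Big(\sum_{s\le t}\Big(\tfrac12\int(g-f^\circ)^2\,dq_s-e_s^2\Big)\Big)$$
is a supermartingale. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$\sum_t\int(g-f^\circ)^2\,dq_t\le2Q(g)+2\zeta.$$
Accuracy gives $Q(g_f)\le Q(f)+2k$, which proves (b). ∎

### B.4 Proof of Lemma 4

**Construction.** Let $\mathcal V$ be the disjoint union of $W$ and $[N]$. Order it by listing the words first, in order of length, and then the elements of $[N]$.

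Call $\eta$ an *ancestor* of $\eta'$ if $\eta*$ is a prefix of $\eta'$. Let $\mathrm{anc}(\eta)$ list the ancestors of $\eta$ by length. For $v<v'$ in $\mathcal V$, define a list of words
$$\Gamma(v,v')=\begin{cases}
\emptyset,&v\in[N],\\
\emptyset,&v\in W,\ v'\in[N],\ v'\text{ occurs in }v,\\
\mathrm{anc}(v),&v\in W,\ v'\in[N],\ v'\text{ does not occur in }v,\\
\mathrm{anc}(v),&v,v'\in W,\ v\text{ is an ancestor of }v',\\
\text{all words preceding }v,&\text{otherwise}.
\end{cases}$$
Every entry of $\Gamma(v,v')$ precedes $v$.

Draw a uniform bijection $\iota:\mathcal V\to[M]$ and independent uniform variables $U_{v,v'}\in\mathbb T$ for $v\le v'$. Define $z_v=(\iota(v),u_v)$ by
$$u_v(\iota(v'))=U_{v,v'}\quad(v\le v'),\qquad u_{v'}(\iota(v))=\langle z_{\Gamma(v,v')}\rangle-U_{v,v'}\quad(v<v').\tag{9}$$
This defines the tokens recursively in increasing order. The token $z_v$ depends only on $\iota$ and on the variables $U$ whose first index is at most $v$.

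For $j\in[N]$, let $\nu_j$ be the law obtained from $z_j$ by redrawing its diagonal entry $u_j(\iota(j))$ uniformly. These laws are atomless, and property 1 holds.

**Proof of property 2.** By (9), $\mathrm{dec}(z_v,z_{v'})$ consists of the tokens indexed by $\Gamma(v,v')$. Thus $E$ satisfies the first condition defining $\mathcal E$.

Take four words $\eta_1<\eta_2<\eta_3<\eta_4$.

- If $\eta_2$ is not an ancestor of $\eta_3$, then $\eta_1\in\Gamma(\eta_2,\eta_3)$.
- If it is an ancestor, then $\eta_2\in\Gamma(\eta_3,\eta_4)$ under either applicable line of the definition.

The second condition follows, so $E\in\mathcal E$.

Let $\mathcal X$ consist of the sets $X\subseteq W$ that contain $\Gamma(\eta,\eta')$ whenever they contain $\eta<\eta'$. The two cases above show that $\mathcal X$ shatters no four words. Every $E'\in\mathcal E$ is closed under $\mathrm{dec}$, so $\{\eta:z_\eta\in E'\}\in\mathcal X$.

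**Proof of property 3.** For each pair $v<v'$, select one of its two entries in (9), in any fixed manner. Also select all diagonal entries. We claim that, given $\iota$, the selected entries are independent and uniform.

To see this, process the smaller index $v$ in increasing order. Given all variables $U$ with first index less than $v$, the codes $\langle z_{\Gamma(v,v')}\rangle$ and all previously processed entries are fixed. Each newly selected entry is either $U_{v,v'}$ or a constant minus $U_{v,v'}$. These are conditionally independent and uniform, which proves the claim.

Now put $v_t=\omega_{<t}\in W$ if $b_t=1$, and $v_t=\omega_t\in[N]$ otherwise. These vertices are distinct. For $s<t$, consider the list attached to the pair $\{v_s,v_t\}$.

- If $b_s=0$, the list is empty. Either both vertices belong to $[N]$, or $v_t$ is a word containing $v_s$.
- If $b_s=1$, the list is $\mathrm{anc}(v_s)=(v_j:j<s,\ b_j=1)$. Either $v_s$ is an ancestor of $v_t$, or $v_t$ is an index that does not occur in $v_s$.

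In both cases, the two row entries for this pair sum to the value $c_s$ in (3).

For every pair meeting $\{v_1,v_2,\dots\}$, select the entry in the row of the endpoint that appears first in this sequence. By the claim, the entries of the $Z_t$ other than those at earlier identifiers are independent and uniform given $\iota$. Redrawing a diagonal entry for a vertex in $[N]$ preserves this, because no code contains that token.

Finally, the identifiers $\iota(v_t)$ are a uniform sample without replacement, and the entries at earlier identifiers are determined by the sums $c_s$. This is exactly successive sampling from $\mathsf K$. ∎

### B.5 Proof of Proposition 1

Write $x_{t,h}=(s_{t,h},a_{t,h})$ and $x'_{t,h}=(s_{t,h},\pi_h(s_{t,h}))$. There is a fixed probability measure $m$ such that $\Lambda m$ dominates every $d_h^\pi$, as well as the laws of all these pairs given the history before episode $t$.

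- For a non-adaptive logger, average these at most $3HT$ measures.
- For $A$ actions, average the $H$ occupancies of the uniform policy. Every policy's occupancy at step $h$ is at most $A^h$ times the uniform one.

Divide all rewards and functions by $H$, and put $\mathcal F_{H+1}=\{0\}$, with $\mathcal B_H^\pi0=r_H$. Form nets for all the classes using this $m$, $k=8d$ and $J=\lceil(4HT\Lambda k/\delta)^2\rceil$. By Lemma 1, with probability at least $1-\delta/2$, each net is accurate on both $(x_{t,h})_t$ and $(x'_{t,h})_t$.

For every $h$ and every net element $g'$ of $\mathcal F_{h+1}$, apply both parts of Lemma 3. Take $I=[T]$, $f^\circ=\mathcal B_h^\pi g'$, and responses equal to the observed reward plus $g'(x'_{t,h+1})$. A union bound makes all these conclusions hold with probability at least $1-\delta/2$, with $\zeta\lesssim d\log J$.

Now let $g'$ represent $\widehat f_{h+1}$. Replacing $\widehat f_{h+1}$ by $g'$ changes each empirical squared loss by at most $2k$. Completeness gives $f^\circ\in\mathcal F_h$, so
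$$\mathcal L(\widehat f_h)-\mathcal L(f^\circ)\le4k+1.$$
Lemma 3 and coverage then yield
$$\|g_{\widehat f_h}-\mathcal B_h^\pi g'\|_{L_2(d_h^\pi)}^2\lesssim\frac{Cd\log J}{T}.$$

The net errors in $L_1(d_h^\pi)$ and $L_1(d_{h+1}^\pi)$ are at most $\Lambda/(2JT)\le1/T$. Therefore
$$\int|\widehat f_h-\mathcal B_h^\pi\widehat f_{h+1}|\,d(d_h^\pi)\lesssim\sqrt{\frac{Cd\log J}{T}}.$$
Sum these bounds in the identity
$$\widehat f_1(s_1,\pi_1(s_1))-V^\pi=\sum_{h=1}^H\int(\widehat f_h-\mathcal B_h^\pi\widehat f_{h+1})\,d(d_h^\pi),$$
and multiply by $H$ to restore the original scale. ∎
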